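# How Much Context Does Gaussian Time Series Forecasting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting parameters suggests that an order-$p$ autoregression can be forecast from $n$ observations with excess risk of order $p/n$. For stationary finite-state Markov chains, such a count is correct up to a logarithm even without mixing. We settle the corresponding problem for stationary Gaussian autoregressions, where the count fails polynomially. For order $p$ and dimension $d$, with no spectral gap and no variance bound, we prove that: (1) the minimax Kullback–Leibler risk is $\Theta(d^3p^2/n)$ for all $n\ge 20dp$, although there are only $\Theta(d^2p)$ parameters; (2) it equals $(1+o(1))\,d^3p^2/(2n)$ when $d\to\infty$ and $n\gg dp$; and (3) for scalar series it equals $(1+o(1))\,p^2/(8n)$ when $\log n\ll p\ll n$. A nondegeneracy step in the proofs adapts an elimination argument that Zhou, Wang, Goel and Zhang developed for linear self-attention.

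> *"It is difficult to make predictions, especially about the future."* (Danish proverb)

## 1 Introduction

The Gaussian autoregression is the basic model of time series forecasting. For a fixed stable process, classical theory charges about $1/(2n)$ nats of excess loss per estimated parameter [Aka70, FH81]. These asymptotics are not uniform as the roots approach the unit circle. They therefore do not say how long a context suffices for *every* process of a given order.

This is the problem of *prediction without mixing* [FOPS16, HJW21, HJW24]. It has been solved for finite-state Markov chains and renewal processes, and in broad regimes for hidden Markov models, by bounding the risk through the redundancy of the model class. Gaussian autoregressions have infinite redundancy, because even the first observation can have arbitrarily large variance. To our knowledge their minimax risk was open, including its polynomial order.

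A related work is the analysis of linear self-attention by Zhou, Wang, Goel and Zhang [ZWGZ25]. They use a Kronecker product to make a polynomial in Hankel windows linear. The excess risk then becomes a Schur complement of lifted moments, which they compute by Isserlis' formula. They prove nondegeneracy by eliminating innovations from newest to oldest.

That paper concerns one architecture tuned to one process. We study the *determinant* of the Hankel Gram matrix, adapt their elimination argument to show that it is nonzero, and obtain results on all forecasters facing an unknown process.

The contributions are:

- A bound on the growth of the Gram determinant of every stationary Gaussian sequence (Section 3.1).
- The minimax risk up to absolute constants, with the exact leading constant in high dimension (Section 3.2).
- The exact leading constant for scalar series of large order (Section 3.3).

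### 1.1 Related Work

**Prediction without mixing.** The minimax risk is $\Theta(\log\log n/n)$ for two-state chains [FOPS16]. It is $\Theta(\frac{K^2}{n}\log\frac n{K^2})$ for chains with $3\le K\lesssim\sqrt n$ states [HJW21]. Hidden Markov and renewal processes are treated in [HJW24, CM26]. The Gaussian emissions allowed in [HJW24] have finitely many hidden states and bounded means. We use the suffix averaging of [HJW21].

**Autoregressions and linear systems.** The nonasymptotic bounds of [GZ01] assume a stability margin. Those of [SMT+18, GLS+20] allow marginal stability, but depend on Gramians, initial states or Jordan structure. Log-determinants and leverage are established measures of prediction cost [Wei87, LB04, Mou22].

Extra costs are known in nonstationary models. Trending regressors cost more than stationary ones [PP03], and least squares pays a term quadratic in the order of integration [ISY10]. Generalizing from few trajectories to a fresh one can cost the square of the dimension [TFS24]. Our lower bound concerns stationary processes, the next value of the same trajectory, and every forecaster.

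**Exponential sums.** A sum of $\kappa$ pure tones has endpoint leverage $O(\kappa^2)$ on the unit interval [Kós08]. The bound in [Erd17] is $\pi^2\kappa^2/4$. Our sharp results need a determinant inequality with leading constant $1$, which is Lemma A.1.

## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\log^{\pm}x=\max(0,\pm\log x)$. The letters $C,c$ denote positive absolute constants. The unit circle is $\mathbb T$, the open unit disc is $\mathbb D$, and $\Delta(\cdot)$ is the Vandermonde determinant.

### 2.1 Time Series

**Definition 2.1.** The class $\mathcal P_{d,p}$ consists of the stationary processes in $\mathbb R^d$ satisfying
$$x_t=\sum_{j=1}^p\Theta_jx_{t-j}+\Sigma^{1/2}\varepsilon_t,\qquad \varepsilon_t\overset{\rm iid}\sim\mathcal N(0,I_d),$$
where $\Sigma\succ0$ and the companion matrix has spectral radius below one. The state dimension is $k:=dp$.

### 2.2 Forecasting Risk

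A forecaster $Q$ maps the context $x_{1:n}$ to a distribution for $x_{n+1}$. It knows $d$ and $p$, but not $\Theta$ or $\Sigma$.

**Definition 2.2 (Minimax risk, as in [HJW21]).**
$$\mathcal R_n(d,p):=\inf_Q\sup_{P\in\mathcal P_{d,p}}\mathbb E\,\mathrm{KL}\big(P(\cdot\mid x_{1:n})\,\|\,Q(\cdot\mid x_{1:n})\big).$$

### 2.3 Gram Matrices and Schur Complements

For regressors $u_i\in\mathbb R^\kappa$ and scalar labels $y_i$, let $G_m=\sum_{i\le m}u_iu_i^\top$. Let $\hat\theta_m$ be the least-squares fit, $S_m$ its residual sum of squares, and $h_m=u_{m+1}^\top G_m^{-1}u_{m+1}$ the *leverage* of the next regressor. We use the standard Schur-complement identities
$$\frac{\det G_{m+1}}{\det G_m}=1+h_m,\qquad \det\sum_{i\le m}\binom{u_i}{y_i}\binom{u_i}{y_i}^{\!\top}=S_m\det G_m,\tag{1}$$
$$S_{m+1}=S_m+\frac{(y_{m+1}-\hat\theta_m^\top u_{m+1})^2}{1+h_m}.\tag{2}$$

## 3 Main Results

The results come in three parts: a bound on leverage, the minimax theorem, and a refinement for scalar series. Complete proofs are in Appendices A–E.

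### 3.1 The Lifted View

For exchangeable regressors, $\mathbb E[h_n/(1+h_n)]=\kappa/(n+1)$. In a time series the newest regressor can be much more exceptional. Stationarity and Gaussianity limit this effect.

**Theorem 3.1 (Volume growth).** Let $(u_i)$ be a centered stationary Gaussian sequence in $\mathbb R^\kappa$ with $G_\kappa$ almost surely invertible. For $n\ge m\ge2\kappa$,
$$\mathbb E\log\frac{\det G_n}{\det G_m}\le\kappa(\kappa+1)\frac{n-m}{m-\kappa}+C\kappa\log(2\kappa).$$
Moreover, $\mathbb E\log(1+h_n)\le C\kappa^2/n$ for $n\ge4\kappa$.

*Proof Sketch.* Each minor of the data matrix is linear in the lift $u_{t_1}\otimes\cdots\otimes u_{t_\kappa}$. Up to a factor $(9\kappa)^\kappa$, its second moment is a positive mixture of squared minors of $\kappa$ pure tones. The mixing measure does not depend on the times $t_j$. It therefore suffices to bound determinant growth for pure tones. ∎

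> **Takeaway 1.** The lift reduces any stationary Gaussian design to $\kappa$ tones, so mixing times and condition numbers drop out of the bound.

### 3.2 The Minimax Gap (Core Result)

**Theorem 3.2.** For all $d,p\ge1$, $k=dp$ and $n\ge20k$,
$$\frac{(d-1)k^2+\lfloor k/2\rfloor^2}{2n}\ \le\ \mathcal R_n(d,p)\ \le\ \frac{dk^2}{2n}\left(1+C\sqrt{\frac{\log 2k}{k}+\frac kn}\right),$$
and $\mathcal R_n(1,1)\ge c/n$. The lower bounds hold even when $\Sigma=I_d$ is known.

Hence $\mathcal R_n(d,p)\asymp d^3p^2/n$. If $d\to\infty$ and $n/k\to\infty$, then $\mathcal R_n(d,p)\sim d^3p^2/(2n)$.

**What this means.** In the worst case, each parameter costs about $k$ times its classical price. A stationary Gaussian Markov chain in $\mathbb R^d$ needs a context of order $d^3$ for constant excess risk.

*Proof Sketch.* For the upper bound, an initial block of data supplies a heavy-tailed prior. The cost of predicting the next block is essentially half the log-determinant ratio in Theorem 3.1. For the lower bound, we send the damping to zero and then let the frequencies merge. The limit is polynomial regression of degree $k-1$, evaluated just beyond the design points. ∎

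The same rate governs point forecasts. Write $\mu_n=\mathbb E[x_{n+1}\mid x_{1:n}]$.

**Corollary 3.3.** For $n\ge20k$,
$$\inf_{\hat x}\sup_{\mathcal P_{d,p}}\mathbb E\min\{1,\|\Sigma^{-1/2}(\hat x-\mu_n)\|^2\}\asymp\min\{1,\,d^3p^2/n\}.$$

> **Takeaway 2.** No forecaster, whatever its architecture or pretraining, attains the parameter-counting rate uniformly over $\mathcal P_{d,p}$.

### 3.3 Scalar Series: The Exact Constant

For $d=1$, the leading terms in Theorem 3.2 differ by a factor of four. The lower bound is the correct one.

**Theorem 3.4.** For $n\ge20p$,
$$\mathcal R_n(1,p)\le\frac{p^2}{8n}\left(1+C\sqrt{\frac{\log n}{p}+\frac pn}\right).$$
Hence $\mathcal R_n(1,p)\sim p^2/(8n)$ whenever $p/\log n\to\infty$ and $n/p\to\infty$.

*Proof Sketch.* Adding the autoregressive polynomial to its reversal gives a palindromic filter with about $p/2$ coefficients. The filtered series has bounded spectral density and can be modeled at a cost of $O(p\log n)$ nats. Only the palindromic coefficients pay the quadratic price. ∎

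## 4 Numerical Illustration

The table compares two closed-form quantities, in nats. The classical value is the number of parameters, $dk+d(d+1)/2$, divided by $2n$.

| $(d,p,n)$ | Classical value | Lower bound of Theorem 3.2 |
|---|---|---|
| $(1,100,2000)$ | 0.025 | 0.625 |
| $(10,10,2000)$ | 0.264 | 23.1 |
| $(50,1,10000)$ | 0.189 | 6.16 |

## 5 Discussion

**The hard processes.** The lower bound uses nearly undamped oscillations with close frequencies and very large variance. It does not apply under a fixed spectral gap or a fixed bound on the ratio of signal variance to noise variance.

**Remaining questions.** For fixed $d\ge2$ and $1\ll p\ll n$, we locate $2n\mathcal R_n/k^2$ only between $d-\frac34$ and $d$, asymptotically. For untruncated squared error, Corollary 3.3 gives only a lower bound. The forecaster in Theorem 3.4 averages over $n^{O(p)}$ models, and we do not know an efficient version.

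## 6 Conclusion

Stationary Gaussian autoregressions can be forecast at rate $1/n$ with no mixing assumption and no logarithmic loss. The worst-case constant is of the order of the number of parameters times the state dimension.

# Appendix

**Roadmap.** Appendix A proves Theorem 3.1. Appendices B and C prove the two upper bounds. Appendix D proves the lower bounds, and Appendix E treats point forecasts.

## A Volume Growth

### A.1 Pure Tones

For $z\in\mathbb T^\kappa$, put $e_t=(z_1^t,\dots,z_\kappa^t)^\top$ and $D_n(z)=\det\sum_{t=1}^ne_te_t^*$.

**Lemma A.1.** For $n\ge m\ge2\kappa$,
$$D_n(z)\le\exp\Big(\kappa(\kappa+1)\frac{n-m}{m-\kappa}+\kappa\log\kappa+2\kappa+2\Big)D_m(z).$$

*Proof.* We first treat the weighted determinant $\tilde D_n=\det\sum_{t=1}^nt\,e_te_t^*$ for $n\ge\kappa$. The integral formula and the Jacobian below have known counterparts in random matrix theory [AV03, KK17].

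**Step 1: an integral over stable polynomials.** Put $N=n-\kappa$. Let $\mathcal S_N$ be the set of monic complex polynomials of degree $N$ with all zeros in $\mathbb D$. Give it Lebesgue measure on the coefficients, with unit mass when $N=0$. Define
$$I_N=\int_{\mathcal S_N}\prod_{j=1}^\kappa|\Phi(z_j)|^2\,d\Phi .$$
The map from zeros $w\in\mathbb D^N$ to coefficients is $N!$-to-one with real Jacobian $|\Delta(w)|^2$. Thus
$$|\Delta(z)|^2I_N=\frac1{N!}\int_{\mathbb D^N}|\Delta(z,w)|^2\,dw.$$
Expand $\Delta(z,w)$ along the rows belonging to $z$. The monomials $w^{t-1}$ are orthogonal on $\mathbb D$ with squared norms $\pi/t$. By Cauchy–Binet,
$$|\Delta(z)|^2I_N=\sum_{T\subset[n],\,|T|=\kappa}|\det(e_t)_{t\in T}|^2\prod_{t\in[n]\setminus T}\frac\pi t=\frac{\pi^N}{n!}\tilde D_n.\tag{3}$$

**Step 2: one Levinson step.** Let $\Phi^\#(z)=z^N\overline{\Phi(1/\bar z)}$. By the Schur–Cohn criterion, $(\Phi,\alpha)\mapsto\Psi=z\Phi+\alpha\Phi^\#$ is a bijection from $\mathcal S_N\times\mathbb D$ onto $\mathcal S_{N+1}$. In coefficients,
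$$\Psi_0=\alpha,\qquad\Psi_j=\Phi_{j-1}+\alpha\overline{\Phi_{N-j}}\quad(j\in[N]).$$
For fixed $\alpha\neq0$, the second map is $I+|\alpha|J$ for an antilinear involution $J$ of $\mathbb C^N$. Such a $J$ has eigenvalues $\pm1$, each of real multiplicity $N$. The Jacobian is therefore $(1-|\alpha|^2)^N$.

On $\mathbb T$ we have $|\Phi^\#|=|\Phi|$. So $|\Psi(z_j)|=|\Phi(z_j)||1+\alpha b_j|$, where $|b_j|=1$ and $b_j$ does not depend on $\alpha$. Hölder's inequality and rotation invariance in $\alpha$ give
$$\frac{I_{N+1}}{I_N}\le\int_{\mathbb D}(1-|\alpha|^2)^N|1+\alpha|^{2\kappa}d\alpha=\pi\sum_{j=0}^\kappa\binom\kappa j^2\frac{j!\,N!}{(N+j+1)!}=\frac{\pi\,N!\,(n+\kappa+1)!}{((n+1)!)^2}.$$
The last equality is Vandermonde's convolution. Together with (3), this yields
$$\tilde D_{n+1}\le\tilde D_n\prod_{j=1}^\kappa\frac{n+1+j}{n+1-j}\le\tilde D_n\exp\frac{\kappa(\kappa+1)}{n+1-\kappa}.\tag{4}$$

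**Step 3: removing the weights.** Clearly $\tilde D_m\le m^\kappa D_m$. A time shift acts unitarily on the vectors $e_t$, so $\tilde D_{n+s}\ge(s+1)^\kappa D_n$.

Take $s=\lfloor m/\kappa\rfloor$ and iterate (4) from $m$ to $n+s$. The lemma follows because $m/(s+1)\le\kappa$ and $\kappa s/(m-\kappa)\le2$. ∎

### A.2 Proof of Theorem 3.1

**Step 1: the Kronecker lift.** For $T=\{t_1<\dots<t_\kappa\}$, write
$$F_T=\det(u_{t_1},\dots,u_{t_\kappa})=\mathsf a^\top(u_{t_1}\otimes\cdots\otimes u_{t_\kappa}),$$
where $\mathsf a$ is the alternating tensor. By Cauchy–Binet, $\det G_n=\sum_{T\subset[n]}F_T^2$.

We can write $F_T=\langle\mathsf S,g^{\otimes\kappa}\rangle$, with $\mathsf S$ a symmetric tensor and $g$ standard Gaussian in $\mathbb R^{\kappa^2}$. The Hermite component of $F_T$ of degree $\kappa$ has second moment $W_T:=\kappa!\|\mathsf S\|^2$. Since $\mathbb E\|g\|^{2\kappa}\le(3\kappa^2)^\kappa$,
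$$W_T\le\mathbb EF_T^2\le\|\mathsf S\|^2\,\mathbb E\|g\|^{2\kappa}\le(9\kappa)^\kappa W_T.\tag{5}$$

**Step 2: the lifted moment.** The quantity $W_T$ is the part of Isserlis' formula for $\mathbb EF_T^2$ in which every pair joins the two copies of $F_T$. Use the spectral representation
$$\mathbb Eu_su_t^\top=\int_{\mathbb T}z^{s-t}H(z)\,d\nu(z),\qquad H(z)\succeq0,$$
where $\nu$ is a finite positive measure. The function
$$\psi(z)=\mathsf a^\top\big(H(z_1)\otimes\cdots\otimes H(z_\kappa)\big)\mathsf a$$
is nonnegative and symmetric in $z_1,\dots,z_\kappa$. The pairings are indexed by permutations $\sigma$, and $\mathsf a$ is alternating. Hence
$$W_T=\int\sum_\sigma\operatorname{sgn}(\sigma)\prod_jz_j^{t_j-t_{\sigma(j)}}\,\psi\,d\nu^{\otimes\kappa}=\frac1{\kappa!}\int|\det(e_t)_{t\in T}|^2\,\psi\,d\nu^{\otimes\kappa}.$$
The second equality follows by symmetrizing in $z$. Summing over $T$ gives $\sum_{T\subset[n]}W_T=\frac1{\kappa!}\int D_n\psi\,d\nu^{\otimes\kappa}$. By (5) and Lemma A.1,
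$$\log\frac{\mathbb E\det G_n}{\mathbb E\det G_m}\le\kappa(\kappa+1)\frac{n-m}{m-\kappa}+C\kappa\log(2\kappa).$$

**Step 3: expected logarithms.** The Carbery–Wright inequality [CW01] states that a polynomial $f$ of degree at most $D$ in a Gaussian vector, with $\mathbb E|f|>0$, satisfies
$$\mathbb P(|f|\le\alpha\,\mathbb E|f|)\le CD\alpha^{1/D}\qquad(\alpha>0).$$
Integrating this bound with $f=\det G_m$ and $D=2\kappa$ gives $\mathbb E\log\det G_m\ge\log\mathbb E\det G_m-C\kappa\log(2\kappa)$. Jensen's inequality for $\det G_n$ completes the first claim.

By stationarity, $h_t$ has the law of $u_0^\top(\sum_{i=1}^tu_{-i}u_{-i}^\top)^{-1}u_0$, which decreases in $t$. So (1) gives
$$(n-m)\,\mathbb E\log(1+h_n)\le\mathbb E\log(\det G_n/\det G_m).$$
Taking $m=\lfloor n/2\rfloor$ proves the second claim. ∎

## B The Upper Bound in Theorem 3.2

### B.1 A Prior Built from the First Block

Suppose that $m$ regression pairs have $G=G_m\succ0$ and $\hat\sigma^2=S_m/m>0$. Define a prior $\Pi$ on coefficients $\beta\in\mathbb R^\kappa$ and noise level $s>0$ by giving
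$$w=\Big(G^{1/2}(\beta-\hat\theta_m)/s,\ \sqrt m\log(s/\hat\sigma)\Big)\in\mathbb R^{\kappa+1}$$
the Cauchy density $\Gamma(\frac{\kappa+2}2)\,[\pi(1+\|w\|^2)]^{-(\kappa+2)/2}$. This is a variant of the prior of [ZS80].

For $U\in\mathbb R^{r\times\kappa}$ and $y\in\mathbb R^r$, let $L(\beta,s)$ be the $\mathcal N(U\beta,s^2I_r)$ density at $y$.

**Lemma B.1.** For any $\theta$ and $\sigma>0$, put $M=\|G^{1/2}(\theta-\hat\theta_m)\|^2/\sigma^2$. Then
$$\log\frac{L(\theta,\sigma)}{\int L\,d\Pi}\le\frac12\log\frac{\det(G+U^\top U)}{\det G}+\frac{\kappa+2}2\log\Big(\kappa+2+8M+m\log^2\frac{\hat\sigma}\sigma\Big)+\frac{4\|y-U\theta\|^2}{m\sigma^2}+C\kappa.$$

*Proof.* Let $\Pi'$ be the law of $s=\sigma e^\tau$ and $\beta=\theta+s\xi$, where $\tau\sim\mathcal N(0,1/m)$ and $\xi\sim\mathcal N(0,(G+U^\top U)^{-1})$ are independent. By Jensen's inequality, the left side is at most
$$\mathbb E_{\Pi'}\log\frac{L(\theta,\sigma)}{L(\beta,s)}+\mathrm{KL}(\Pi'\|\Pi).$$
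The first term equals
$$\frac{e^{2/m}-1}{2\sigma^2}\|y-U\theta\|^2+\frac12\mathbb E\|U\xi\|^2\le\frac{4\|y-U\theta\|^2}{m\sigma^2}+\frac\kappa2.$$

We compute the second term in the coordinate $w$. Conditioning on $\tau$ shows that, under $\Pi'$, the entropy of $w$ is
$$\frac{\kappa+1}2\log(2\pi e)-\frac12\log\frac{\det(G+U^\top U)}{\det G}.$$
Also $\mathbb E_{\Pi'}\|w\|^2\le\kappa+1+8M+m\log^2(\hat\sigma/\sigma)$. Jensen's inequality bounds the cross-entropy by $C\kappa+\frac{\kappa+2}2\log(1+\mathbb E_{\Pi'}\|w\|^2)$. ∎

### B.2 A Bound on Fitted Noise That Is Free of $m$

Because $M$ enters Lemma B.1 through a logarithm, any bound polynomial in $\kappa$ suffices. The proof combines a block small-ball argument, in the spirit of [SMT+18], with the method of mixtures [APS11].

**Lemma B.2.** Let $u_{i+1}=Au_i+B\xi_i$ in $\mathbb R^\kappa$, where $A$ has spectral radius below one. Let the $\xi_i$ be independent standard Gaussian vectors, independent of $u_1$, and let $\epsilon_i$ be the first coordinate of $\xi_i$. If $G=G_m$ is almost surely invertible, then
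$$M=\Big\|G^{-1/2}\sum_{i\le m}u_i\epsilon_i\Big\|^2\qquad\text{satisfies}\qquad\mathbb EM\le C\kappa^5.$$

*Proof.* Since $M\le\sum_{i\le m}\epsilon_i^2$, we may assume $m\ge\kappa(\kappa+3)$. Condition on $u_1$, and change coordinates so that $\mathbb EG=I$. This leaves $M$ unchanged.

**Step 1: comparing Gramians.** Put
$$\Gamma_t=\sum_{j<t}A^jBB^\top(A^j)^\top,\qquad\ell=\Big\lfloor\frac m{\kappa(\kappa+3)}\Big\rfloor,\qquad b=\kappa\ell.$$
By Cayley–Hamilton, $F=A^\ell$ satisfies $F^\kappa=\sum_{j<\kappa}\alpha_jF^j$ with $\sum\alpha_j^2\le4^\kappa-1$.

We have $\Gamma_{J\ell}=\sum_{j<J}F^j\Gamma_\ell(F^j)^\top$. Cauchy–Schwarz therefore gives $\Gamma_{(J+1)\ell}\preceq4^\kappa\Gamma_{J\ell}$ for $J\ge\kappa$. As $m\le2\kappa(\kappa+3)\ell$, we obtain
$$\lambda\,m\Gamma_m\preceq b\Gamma_b,\qquad\lambda=e^{-C\kappa^3}.$$

**Step 2: eliminating innovations.** Fix $v\in\mathbb R^\kappa$. Write $(v^\top u_i)_{i\le m}=\mu+Y$, where $Y$ is centered with covariance $K$. Let $\tau=\operatorname{tr}K$. Then $\|\mu\|^2+\tau=\|v\|^2$ and $\lambda\tau\le b\,v^\top\Gamma_bv$.

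Put $\rho=\kappa+2$. By convexity,
$$\det(I+K)^{-1/2}=\mathbb Ee^{-\|Y\|^2/2}\le\frac1b\sum_{o=1}^b\mathbb E\exp\Big(-\frac b2\sum_{j=1}^{\rho}Y_{o+jb}^2\Big)\le(1+\lambda\tau)^{-\rho/2}.$$
For the last inequality, integrate out the terms from newest to oldest. Given the history $b$ steps earlier, each is Gaussian with variance $v^\top\Gamma_bv$. It therefore contributes a factor of at most $(1+b\,v^\top\Gamma_bv)^{-1/2}$.

Restoring the mean gives
$$\mathbb Ee^{-v^\top Gv/2}=\frac{e^{-\mu^\top(I+K)^{-1}\mu/2}}{\sqrt{\det(I+K)}}\le\Big[(1+\lambda\tau)\Big(1+\frac{\|\mu\|^2}{\rho(1+\tau)}\Big)\Big]^{-\rho/2}\le\Big(1+\frac{\lambda\|v\|^2}{\rho}\Big)^{-\rho/2}.$$
Integrating against $(2\pi)^{-\kappa/2}dv$,
$$\mathbb E(\det G)^{-1/2}\le\frac{(\rho/(2\lambda))^{\kappa/2}}{\Gamma(\kappa/2+1)}\le(9/\lambda)^{\kappa/2}.$$
Thus $-\mathbb E\log\det G\le C\kappa^4$. The integer $J=\lceil\log^-\lambda_{\min}(G)\rceil$ is at most $1+\operatorname{tr}G-\log\det G$, so $\mathbb EJ\le C\kappa^4$.

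**Step 3: mixtures.** Let $\zeta=\sum_{i\le m}u_i\epsilon_i$. For every $v$ we have $\mathbb Ee^{v^\top\zeta-v^\top Gv/2}=1$. Integrating over $v\sim\sum_{j\ge0}2^{-j-1}\mathcal N(0,e^jI)$ shows that
$$Z=\sum_{j\ge0}2^{-j-1}\det(I+e^jG)^{-1/2}\exp\Big(\tfrac12\zeta^\top(G+e^{-j}I)^{-1}\zeta\Big)$$
has mean one. Keep only the term $j=J$, for which $G+e^{-J}I\preceq2G$. Then
$$M/4\le\log Z+(J+1)\log2+\tfrac12(\kappa J+\operatorname{tr}G).$$
Taking expectations completes the proof. ∎

### B.3 The Forecaster and Its Risk

**Step 1: one coordinate at a time.** List the coordinates of $x_1,x_2,\dots$ as one scalar sequence $X_1,X_2,\dots$. Fix $a\in[d]$ and set
$$\kappa=k+a-1<2k,\qquad u_i=(X_{d(i-1)+1},\dots,X_{d(i-1)+\kappa})^\top,\qquad y_i=X_{d(i-1)+\kappa+1}.$$
Thus $y_i$ is coordinate $a$ of $x_{i+p}$. We have $y_i=\theta^\top u_i+\sigma\epsilon_i$, where $\epsilon_i$ is standard normal and independent of all earlier coordinates. By the chain rule, it suffices to forecast $y_N$, with $N=n-p+1$, for each $a$, and to add the $d$ risks.

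The stationary sequence $(u_i)$ has the form required by Lemma B.2. Here $\xi_i$ consists of the standardized innovations of the next $d$ scalar coordinates. The matrix $A$ is stable because $\operatorname{Cov}(u_1)\succ0$ and $A^j\operatorname{Cov}(u_1)=\operatorname{Cov}(u_{j+1},u_1)\to0$.

In $\det(u_1,\dots,u_\kappa)$, the newest variable occurs only in the corner entry. Its cofactor is the analogous determinant of size $\kappa-1$. By induction the determinant is a nonzero polynomial, so it is nonzero almost surely. The same argument applies with the labels appended. Hence $G_\kappa\succ0$ and $S_{\kappa+1}>0$ almost surely.

**Step 2: averaging over suffixes.** Put
$$\eta=\frac{\log2k}k+\frac kn<1,\qquad r=\lceil n\sqrt\eta/4\rceil,\qquad m=N-r.$$
Since $n\ge20k$, we have $r\le m$, $m\ge14k$, and $1/(m-k)\le(1+C\sqrt\eta)/n$.

Build $\Pi$ from the first $m$ pairs, and let $L$ be the likelihood of the next $r$ labels. Bayesian updating gives predictive densities $q_1,\dots,q_r$ for these labels, and their product is $\int L\,d\Pi$.

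To forecast $y_N$, apply the rule $q_j$ to the *last* $m+j$ pairs, whose final label is $y_N$. Then average the resulting densities over $j\in[r]$. By convexity and stationarity, the risk is at most
$$\frac1r\,\mathbb E\log\frac{L(\theta,\sigma)}{\int L\,d\Pi}.\tag{6}$$

**Step 3: the variance estimate.** For the analysis, rescale so that $\sigma=1$. The quantities called $M$ in Lemmas B.1 and B.2 coincide. Let $V=m^{-1}\sum_{i\le m}\epsilon_i^2$. Then
$$S_m=mV-M,\qquad\log\hat\sigma^2=\log V-\Lambda,\qquad\Lambda:=\log(mV/S_m)\ge0.$$

Given the past, $y_m-\hat\theta_{m-1}^\top u_m$ is Gaussian with unit variance, so its conditional density is bounded. By (2) and Theorem 3.1,
$$\mathbb E\log^-S_m\le C+\mathbb E\log(1+h_{m-1})\le C+C\kappa^2/m.\tag{7}$$
Considering the cases $M\le mV/2$ and $M>mV/2$ gives $\Lambda\le\log(2+2M)+\log^-S_m$. Also $\mathbb E|\log V|\le C/\sqrt m$ and $\mathbb EV^{-1}\le C$. Lemma B.2 now yields
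$$\mathbb E\Lambda+\mathbb E|\log\hat\sigma^2|\le C\log(2k)+Ck^2/m.\tag{8}$$

Apply the inequality $-(1-x)\log(1-x)\le x$ at $x=M/(mV)$. It gives $\Lambda\le M(1+\Lambda)/(mV)$. Therefore
$$1+\sqrt m\,|\log\hat\sigma^2|\le(1+\sqrt m\,|\log V|)(1+M)(1+V^{-1})(2+\Lambda).$$
Each factor has expectation at most $Ck^5$. Jensen's inequality, applied to each factor, gives
$$\mathbb E\log\big(\kappa+2+8M+m\log^2\hat\sigma\big)\le C\log(2k).\tag{9}$$

**Step 4: the determinant.** Use superscripts to indicate the coordinate being predicted. By (1),
$$\det G_t^{(a)}=\det G_t^{(1)}\prod_{b<a}S_t^{(b)}.$$
For each $b$, in units of its noise variance, $\mathbb E\log S_N^{(b)}\le\log N$. Since $N\le2m$, (8) gives
$$\mathbb E\log\big(S_N^{(b)}/S_m^{(b)}\big)\le C\log(2k)+Ck^2/m.$$
Apply Theorem 3.1 to $G^{(1)}$, which has size $k$, and use $d\le k$. This gives
$$\mathbb E\log\frac{\det G_N^{(a)}}{\det G_m^{(a)}}\le\frac{k(k+1)r}{m-k}+Ck^2\eta.$$

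Insert this bound and (9) into Lemma B.1, and note that $\mathbb E\|y-U\theta\|^2=r\le m$. The quantity (6) is then at most
$$\frac{k(k+1)}{2(m-k)}+\frac{Ck^2\eta}r\le\frac{k^2}{2n}(1+C\sqrt\eta).$$
Summing over $a\in[d]$ proves the upper bound. ∎

## C Proof of Theorem 3.4

Let $\eta=(\log n)/p+p/n$. If $\eta>1$, the claim follows from Theorem 3.2. Otherwise put
$$q=\lfloor p/2\rfloor+1,\qquad N=n+1-2q,\qquad r=\lceil n\sqrt\eta/4\rceil,\qquad m=N-r.$$
Then $r\le m$, $m>4q$, and $1/(m-q)\le(1+C\sqrt\eta)/n$.

**Step 1: a palindromic filter.** Write the model as $\phi(\mathsf L)x_t=\sigma\varepsilon_t$. Here $\mathsf L$ is the lag operator and $\phi(z)=\prod_{j=1}^p(1-\lambda_jz)$, with $\lambda_j\in\mathbb D$. As in the line spectral representation [Ita75], consider
$$\phi(z)+z^{2q}\phi(1/z)=\phi(z)(1+B(z)),\qquad B(z)=z^{2q-p}\prod_{j=1}^p\frac{z-\lambda_j}{1-\bar\lambda_jz}.$$
The left side is palindromic of degree $2q$, with constant term one. Moreover $B(0)=0$, $|B|<1$ on $\mathbb D$, and $|B|=1$ on $\mathbb T$.

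For $2q<t\le n+1$, define the $N$ pairs
$$y_t=x_t+x_{t-2q},\qquad u_t=(x_{t-j}+x_{t-2q+j})_{j\in[q]}.$$
Then, for some $\theta\in\mathbb R^q$,
$$y_t-\theta^\top u_t=\sigma(1+B(\mathsf L))\varepsilon_t.$$
The newest-variable argument of Appendix B.3 again gives $G_q\succ0$ and $S_{q+1}>0$ almost surely.

**Step 2: the residual covariance.** Let $T$ be the $r\times r$ lower triangular Toeplitz matrix of $1+B$. It has unit diagonal. On $\mathbb T$ we have $|1+B|^2=2+B+\bar B\le4$. Hence $r$ consecutive residuals have covariance $\sigma^2K_*$, where $K_*=T+T^\top\preceq4I$.

Conditioning on the past gives $K_*=TT^\top+E$ with $E\succeq0$. The rank of $E$ is at most $2q$, because the conditional mean depends only on the last $2q$ observations.

The function $1/(1+B)$ equals $1$ at zero and has real part above $1/2$ on $\mathbb D$. By Carathéodory's coefficient inequality, its Taylor coefficients have modulus at most one. Thus $\|T^{-1}\|\le n$, and
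$$K_*\succeq n^{-2}I,\qquad\log\det K_*\le2q\log(1+4n^2).\tag{10}$$

**Step 3: a finite family of covariances.** On $|z|=1-1/n$, each factor of $B$ is bounded by one and is $2n$-Lipschitz in $\lambda_j$. Partition $\mathbb D^p$ into at most $n^{Cp}$ cells of coordinatewise diameter at most $n^{-7}$. By Cauchy's coefficient estimate, two matrices $K_*$ from the same cell differ by at most $n^{-3}$ in operator norm.

From each cell that contains a model, choose one such matrix and add $n^{-3}I$. Call the resulting family $\mathcal K$. By (10), for every model some $K\in\mathcal K$ satisfies
$$K_*\preceq K\preceq(1+2/n)K_*.\tag{11}$$

**Step 4: the forecaster.** Build $\Pi$ from the first $m$ pairs. Let $(U,y)$ collect the next $r$ pairs, and set
$$\mathfrak q=\frac1{|\mathcal K|}\sum_{K\in\mathcal K}\int\mathcal N(y;U\beta,s^2K)\,d\Pi(\beta,s).$$
For fixed $\beta$, the map from the $r$ new observations to $y-U\beta$ is triangular with unit diagonal. So $\mathfrak q$ is a conditional density for these observations.

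Factor $\mathfrak q$ into one-step conditionals and average over suffixes as in Appendix B.3. The risk is at most
$$\frac1r\Big(-\mathbb E\log\mathfrak q-\frac r2\log(2\pi e\sigma^2)\Big).$$
Keep only the matrix $K$ from (11), at a cost of $\log|\mathcal K|\le Cp\log n$. By (10) and (11),
$$-\mathbb E\log\mathcal N(y;U\theta,\sigma^2K)\le\frac r2\log(2\pi e\sigma^2)+Cp\log n.$$

Now apply Lemma B.1 to $(K^{-1/2}U,K^{-1/2}y)$. Its terms are bounded as follows.

- Since $K^{-1}\preceq n^2I$, the log-determinant ratio is at most $\log(\det G_N/\det G_m)+2q\log n$.
- Both $M$ and $S_m/\sigma^2$ are at most the sum of the first $m$ squared residuals divided by $\sigma^2$. This sum has mean $2m$.
- Inequality (7) holds for $S_m/\sigma^2$, because each label is $\sigma\varepsilon_t$ plus a function of the past. With the previous item, this gives $\mathbb E|\log(\hat\sigma/\sigma)|\le Cn$. The second term of the lemma thus has mean at most $Cp\log n$.
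- By (11), $\mathbb E\|K^{-1/2}(y-U\theta)\|^2\le r\sigma^2$.

Theorem 3.1, applied in dimension $q$, now bounds the risk by
$$\frac{q(q+1)}{2(m-q)}+\frac{Cp\log n}r\le\frac{p^2}{8n}(1+C\sqrt\eta).\qquad∎$$

## D The Lower Bounds in Theorem 3.2

**Setup.** Assume $k\ge2$, and put $q=\lfloor k/2\rfloor$ and $N=n-p$. Order the state by coordinate:
$$s_t=(x_{t,1},\dots,x_{t-p+1,1},\ x_{t,2},\dots,x_{t-p+1,d})^\top.$$
Consider the noiseless system
$$x_{t+1,1}=\theta_0^\top s_t,\qquad x_{t+1,a}=x_{t-p+1,a-1}\quad(a\ge2),$$
written as $x_{t+1}=\Theta_0s_t$. Its transition matrix $A_0$ is a $k\times k$ companion matrix with first row $\theta_0^\top$.

Fix $0<\delta<\pi/q$, and choose $\theta_0$ so that $A_0$ has characteristic polynomial
$$\chi(z)=(z-1)^{k-2q}\prod_{j=1}^q\big(z^2-2\cos(j\delta)z+1\big).$$
Its roots are distinct and lie on $\mathbb T$.

**Step 1: a family of stationary models.** Let $\gamma=(g,b_2,\dots,b_d)\in\mathbb R^q\times(\mathbb R^k)^{d-1}$. For large $R$, put
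$$\varrho=\sqrt{1-R^{-2}},\qquad\Sigma_R=\operatorname{diag}(1,R^{-2},\dots,R^{-2}).$$
Use noise covariance $\Sigma_R$. For each $a\ge2$, add $R^{-2}b_a^\top s_t$ to the equation for coordinate $a$. Then choose the first row so that the characteristic polynomial is
$$(z-\varrho)^{k-2q}\prod_{j=1}^q\big(z^2-\varrho(2\cos(j\delta)+g_j/R)z+\varrho^2\big).$$

The characteristic polynomial is an affine function of the first row, and this map is invertible when $b_2=\dots=b_d=0$. So, for fixed $\gamma$ and large $R$, the required row exists and equals
$$\theta_0+R^{-1}\sum_jg_jc_j+O(R^{-2}).$$
Here $c_j$ lists the coefficients of $z\chi(z)/(z^2-2\cos(j\delta)z+1)$ in decreasing degree.

For large $R$ all eigenvalues have modulus $\varrho<1$, so the model belongs to $\mathcal P_{d,p}$. For pairs $(\gamma,R)$ where this fails, use the model with $\gamma=0$. The matrix $\Sigma_R$ does not depend on $\gamma$, and rescaling the coordinates turns it into $I_d$.

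**Step 2: the undamped limit.** Write the transition matrix as $\sum_l\varrho z_lP_l$, with $z_l\in\mathbb T$ and spectral projections $P_l$. Let $W_R$ be the covariance of the state noise. It tends to $\mathbf e\mathbf e^\top$, where $\mathbf e$ is the first basis vector. Then
$$\operatorname{Cov}(s_p/R)=\sum_{l,l'}\frac{1-\varrho^2}{1-\varrho^2z_l\bar z_{l'}}P_lW_RP_{l'}^*\ \longrightarrow\ \Gamma_\infty:=\sum_lP_l^0\mathbf e\mathbf e^\top(P_l^0)^*,$$
where the $P_l^0$ are the projections of $A_0$. The limit does not depend on $\gamma$. It is positive definite because $\mathbf e$ is cyclic for $A_0$.

Replace the data by $s_p/R$ and
$$Y_t=\Sigma_R^{-1/2}(x_{p+t}-\Theta_0s_{p+t-1}),\qquad t\in[N+1].$$
This change is invertible and does not depend on $\gamma$. The context corresponds to $Z=(s_p/R,Y_1,\dots,Y_N)$.

For fixed $\gamma$, the transformed data are centered Gaussian and their covariance has a nonsingular limit. They therefore converge in total variation. In the limit we observe $\zeta_1\sim\mathcal N(0,\Gamma_\infty)$ and, with $\zeta_t=A_0^{t-1}\zeta_1$,
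$$Y_{t,1}=\sum_jg_jc_j^\top\zeta_t+\varepsilon_{t,1},\qquad Y_{t,a}=b_a^\top\zeta_t+\varepsilon_{t,a}\quad(a\ge2).\tag{12}$$

**Step 3: the Bayes risk.** Give $\gamma$ the prior $\mathcal N(0,\tau^2I)$. The minimax risk is at least the Bayes risk $I(\gamma;Y_{N+1}\mid Z)$. By dominated convergence, the joint law of $\gamma$ and the data converges in total variation.

For a finite quantization $\gamma'$ of $\gamma$,
$$I(\gamma;Y_{N+1}\mid Z)\ge H(\gamma'\mid Z)-H(\gamma'\mid Z,Y_{N+1}).$$
The right side is continuous in total variation. Let $R\to\infty$, and then refine the quantization. All mutual informations in (12) are finite, so $\mathcal R_n(d,p)$ is at least the Bayes risk of (12).

Given $\zeta_1$, the model (12) consists of $d$ independent Gaussian regressions. Its Bayes risk is $\frac12\sum_a\mathbb E\log(1+\ell_{a,\tau})$, where $\ell_{a,\tau}$ is the posterior variance of the $a$-th regression function at time $N+1$. As $\tau\to\infty$, this variance increases to
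$$\ell(\mathcal V_a):=\sup_{f\in\mathcal V_a\setminus\{0\}}\frac{f(N+1)^2}{\sum_{t\le N}f(t)^2},$$
where $\mathcal V_a$ is the span of the regressors, viewed as functions on $[N+1]$. Thus
$$\mathcal R_n(d,p)\ge\frac12\sum_{a=1}^d\mathbb E\log\big(1+\ell(\mathcal V_a)\big).\tag{13}$$

**Step 4: merging the frequencies.** By the form of $\Gamma_\infty$, all modes of $\zeta_1$ are almost surely nonzero. The oscillating modes have independent uniform phases.

For $a\ge2$, the space $\mathcal V_a$ is therefore the full solution space of the recurrence with characteristic polynomial $\chi$. As $\delta\to0$ we have $\chi\to(z-1)^k$. So every polynomial of degree below $k$ is a pointwise limit of elements of $\mathcal V_a$.

For $a=1$, the vector $c_j$ annihilates exactly the modes other than $e^{\pm\mathrm ij\delta}$. Hence
$$\mathcal V_1=\operatorname{span}\{\cos(j\delta t+\varphi_j):j\in[q]\}$$
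with independent uniform phases $\varphi_j$. We may realize the same phases for every $\delta$.

The first $q$ Taylor coefficients in $\delta t$ form, up to factorials, the matrix
$$\big[j^l\cos(\varphi_j+l\pi/2)\big]_{0\le l<q,\ j\in[q]}.$$
In its determinant, the coefficient of $e^{\mathrm i(\varphi_1+\dots+\varphi_q)}$ is a nonzero multiple of $\Delta(1,\dots,q)$. The matrix is thus almost surely invertible. For each $l<q$, some element of $\mathcal V_1$ then equals $t^l+O(\delta^{q-l})$.

**Step 5: the limiting Schur complement.** For $\kappa\le N$, the Gram determinant of $1,t,\dots,t^{\kappa-1}$ on $[N]$ equals $\prod_{j=0}^{\kappa-1}\prod_{|l|\le j}(N+l)$ times a constant depending only on $\kappa$. This follows from the norms of the discrete Chebyshev polynomials [Sze75, §2.8].

By (1), the leverage $\ell_\kappa$ of this polynomial space satisfies
$$\log(1+\ell_\kappa)=\sum_{j=0}^{\kappa-1}\log\frac{N+j+1}{N-j}\ge\sum_{j=0}^{\kappa-1}\frac{2j+1}{N+1/2}\ge\frac{\kappa^2}n.$$
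By Step 4, almost surely $\liminf_{\delta\to0}\ell(\mathcal V_1)\ge\ell_q$ and $\liminf_{\delta\to0}\ell(\mathcal V_a)\ge\ell_k$ for $a\ge2$. Fatou's lemma in (13) gives
$$\mathcal R_n(d,p)\ge\frac{(d-1)k^2+q^2}{2n}.$$

**The case $k=1$.** Compare the coefficients $0$ and $\theta=1/(2\sqrt n)$, with unit noise. The laws of the context satisfy $\mathrm{KL}(P_0\|P_\theta)\le n\theta^2/2=1/8$, so their total variation distance is at most $1/4$.

The common part of the two laws therefore gives mass at least $1/3$ to $\{|x_n|\ge1/2\}$. On this event the two conditional means differ by at least $\theta/2$. By Pinsker's inequality and the triangle inequality, the two losses of any forecast sum to at least $c\theta^2$. Hence $\mathcal R_n(1,1)\ge c/n$. ∎

## E Proof of Corollary 3.3

**Upper bound.** Let $Q$ be the forecast of Appendix B, and let $P=\mathcal N(\mu_n,\Sigma)$. From a countable dense family of nonsingular Gaussian laws, choose $\hat P$ within $1/n$ of the smallest total variation distance to $Q$. Let $\hat x$ be its mean. Then
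$$\mathrm{TV}(P,\hat P)\le2\,\mathrm{TV}(P,Q)+1/n.$$

Put $D=\|\Sigma^{-1/2}(\hat x-\mu_n)\|$, and suppose $D>0$. Consider the half-space
$$\{x:(\mu_n-\hat x)^\top\Sigma^{-1}(x-\hat x)\ge0\}.$$
Its probability is $1/2$ under $\hat P$ and $\mathbb P(\mathcal N(0,1)\le D)$ under $P$. Hence $\min\{1,D\}\le3\,\mathrm{TV}(P,\hat P)$. Pinsker's inequality and the risk bound for $Q$ finish this direction.

**Lower bound.** For $k=1$, the two-point argument above applies directly.

For $k\ge2$, use the prior of Appendix D. The loss is bounded and Lipschitz. The transformed conditional mean is a linear function of $Z$ whose coefficients converge. Convergence in total variation therefore implies that the Bayes risks converge to that of (12).

In (12), the posterior of the conditional mean is Gaussian. By Anderson's lemma its center is an optimal forecast. The Bayes risk is thus
$$\mathbb E\min\Big\{1,\sum_a\ell_{a,\tau}\xi_a^2\Big\}\ge c\,\mathbb E\min\Big\{1,\sum_a\ell_{a,\tau}\Big\},$$
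where the $\xi_a$ are independent standard normal variables and the inequality is Paley–Zygmund. Let $\tau\to\infty$ and then $\delta\to0$. The claim follows from $(d-1)\ell_k+\ell_q\ge dk^2/(9n)$. ∎
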